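# Context-lumpable stochastic bandits without logarithmic factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual bandits with $S$ contexts and $K$ arms, where the contexts fall into $r$ hidden groups with identical mean rewards. The best known bounds for this problem are optimal up to polylogarithmic factors. We remove these factors. For $2\le r\le\min\{S,K\}$, the minimax regret is $\Theta(\min\{T,\sqrt{r(S+K)T}\})$, and finding an $\epsilon$-optimal policy with constant confidence takes $\Theta(r(S+K)/\epsilon^2)$ samples. All constants are universal. One anytime algorithm attains both rates under an arbitrary unknown context distribution. We also show that the regret rate fails when contexts arrive in cyclic rather than random order, and that the sample complexity cannot be attained without a bound on $r$.

## 1 Introduction

A service recommends one of $K$ items to each of $S$ users, who visit in random order. The users have only $r$ different tastes, but the service does not know who has which. Two costs are unavoidable. If the grouping were revealed, each group would still have to be matched with one of $K$ items. If the $r$ favourite items were revealed, each user would still have to be matched with one of them.

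> *Is learning both at once harder, by more than a constant factor, than the harder of these two tasks?*

Lee et al. (2023) call this model the *context-lumpable bandit*. They proved a sample complexity of $\widetilde O(r(S+K)/\epsilon^2)$, a lower bound of the same order without logarithms, and a regret bound of $\widetilde O(\sqrt{r^3(S+K)T})$. Lu and Zhang (2026) improved the regret to $\widetilde O(\sqrt{r(S+K)T})$. Their hidden factor is $\log^{3/2}(SKrT)$ already for uniform contexts. We close the remaining gap in both settings.

| | Regret | Samples, constant confidence |
|---|---|---|
| Lee et al. (2023) | $\widetilde O(\sqrt{r^3(S+K)T})$ | $\widetilde O(r(S+K)/\epsilon^2)$ |
| Lu and Zhang (2026) | $\widetilde O(\sqrt{r(S+K)T})$ | |
| This paper | $\Theta(\min\{T,\sqrt{r(S+K)T}\})$ | $\Theta(r(S+K)/\epsilon^2)$ |

Sharper union bounds are not enough for this. When $S=K$ and $r,\epsilon$ are constants, the whole budget is a constant number of visits per context. No individual reward can then be estimated reliably, and there is time for only a constant number of sweeps through the contexts. A learner restricted to such sweeps must lose an unbounded factor (Theorem 5). Our algorithm instead evaluates arms in very short time windows, by pooling statistics that are individually almost uninformative.

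### 1.1 Related works

**Clustered contexts.** Earlier work includes Maillard and Mannor (2014), Gentile et al. (2014) and Pal et al. (2023), whose main results use known reward models, separation or incoherence. From Lee et al. (2023) we take the idea of assigning random arms to contexts at several accuracy levels. From Lu and Zhang (2026) we take early stopping against the previous policy, with a number of assignments proportional to the accuracy level. Azizi et al. (2022) studied tasks with a small set of optimal arms and connected them to greedy submodular maximization. Our progress argument is of this greedy type.

**Removing logarithms.** For ordinary bandits, logarithms were removed from the sample complexity by Even-Dar et al. (2006) and from the regret by Audibert and Bubeck (2009). Our sequential test is related to the multi-level challenges of Assadi and Wang (2020) and Jin et al. (2021). Fast elimination schedules, and the $\log^*K$ barrier for few rounds of adaptivity, appear in Agarwal et al. (2017).

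**Estimation.** Our estimator combines band-limited deconvolution kernels (Stefanski and Carroll, 1990) with the Poisson product estimator of an exponential (see Beskos et al., 2006).

## 2 Notation and problem definition

Write $[m]=\{1,\dots,m\}$ and $M=S+K$. The letters $c,C$ denote positive universal constants whose values may change.

In round $t$, a context $i_t\in[S]$ is drawn from an unknown distribution $\nu$, independently of the past. The learner plays $j_t\in[K]$ and observes $y_t=A(i_t,j_t)+\eta_t$. We normalize the means to $A(i,j)\in[0,1]$. The noise satisfies $\mathbb E[e^{z\eta_t}\mid\text{past},i_t,j_t]\le e^{z^2/2}$ for all real $z$, where the past includes the learner's random draws so far.

For a possibly randomized policy $\pi$, let $A(i,\pi)$ be its mean reward at $i$, and set
$$G(\pi)=\sum_i\nu(i)\Big(\max_jA(i,j)-A(i,\pi)\Big),\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_jA(i_t,j)-A(i_t,j_t)\Big).$$
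The policy is *$\epsilon$-optimal* if $G(\pi)\le\epsilon$.

The bandit is *$r$-lumpable* if $A$ has at most $r$ distinct rows. Our upper bounds use only the following consequence.

**Assumption A.** Some unknown set $W\subseteq[K]$ with $|W|\le r$ contains an optimal arm $j^\star(i)$ for every context $i$.

As in Lee et al. (2023) and Lu and Zhang (2026), the learner knows $S$, $K$ and $r$. Assumption A is preserved when $r$ increases. In the upper bounds we therefore replace $r$ by $\max\{r,r_0\}$ for a large universal constant $r_0$, which changes the bounds by a constant factor.

## 3 Optimal PAC Learning in Context-lumpable Bandits

The core of the method is a routine $\mathrm{Improve}(\pi,\epsilon)$ that shrinks the gap of $\pi$ by a constant factor, unless that gap is already $O(\epsilon)$. Fix $\epsilon\in(0,1]$ and put $n=r/\epsilon^2$.

### 3.1 Building blocks

**Copies and sites.** The routine first plays $\pi$ for $\lceil nM\rceil$ rounds and records the empirical context frequencies $\hat\nu$. It creates $k_i=1+\lfloor2M\hat\nu(i)\rfloor$ *copies* of context $i$, so there are at most $3M$ copies in total. Each later arrival of $i$ is sent to a uniformly random copy of $i$.

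A copy $a$ has one *site* $(a,s)$ for every integer $s\ge0$ with $\theta_s:=2^s\epsilon\le1$. This site looks for an improvement of size about $\theta_s$. An arrival at $a$ visits site $(a,s)$ with probability $2^{-s/2}/4$. These probabilities sum to less than one.

**The clock.** Before each further round, the learner draws an exponential waiting time of rate $4M/\epsilon^2$. The rounds thus form a Poisson process on a simulated clock. The *local time* of site $(a,s)$ runs $2^{3s/2}$ times faster than this clock.

**Sampling.** While a site *samples* arm $j$, it tosses a fair coin at each visit. On heads it plays $j$ and records $Y=2\theta_sy_t$. On tails it plays $\pi$ and records $Y=-2\theta_sy_t$. In all other rounds the learner plays $\pi$.

**Tests and trials.** A *test* of $j$ with parameter $\kappa\ge36$ samples $j$ and tracks the sum $X(u)$ of its records after local time $u$. It has checkpoints $u_l=\kappa16^l$ for $l\in\mathbb Z$, and *rejects* at the first checkpoint where
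$$\frac{X(u_l)}{u_l}<\begin{cases}-8^{|l|},&l<0,\\ 1+2^{-l},&l\ge0.\end{cases}$$
This is well defined because no negative level rejects before the first record.

A *trial* is a test with $\kappa=36$, cut off at local time $L_s=\sqrt r\,2^s$. If it has not rejected by then, the site *accepts* $j$ and *retires* for the rest of the call.

**A short-window estimator.** Let $d_s=s+\lceil\log_2r\rceil$. Let $\omega_s$ be the probability density proportional to $(\sin y/y)^{2d_s}$, and let $f_s=\mathbf 1_{[5,13]}*\omega_s$. With $\iota=\sqrt{-1}$, define $\psi_s$ by the Fourier representation $f_s(x)=\int\psi_s(\zeta)e^{\iota\zeta x}d\zeta$. From the records collected in a window of local length $u$, a site computes
$$F=\mathrm{Re}\int\psi_s(\zeta)\prod_Y\Big(1+\frac{\iota\zeta Y}{u}\Big)\,d\zeta.\tag{1}$$
However short the window is, $F$ is unbiased for a smoothed indicator that the arm is an improvement at this site.

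### 3.2 The improvement routine

**Screening (Step 2).** An arm stays in contention only if it makes more and more sites retire. A site retires once, so the list shrinks geometrically and the total work is controlled by the gap of $\pi$.

**Greedy selection (Step 3).** The shortened list leaves many sites per arm, which compensates for the variance of (1). The routine repeatedly selects an arm that helps many idle sites and lets all idle sites try it.

> **Algorithm 1: $\mathrm{Improve}(\pi,\epsilon)$.** Let $\Lambda=2^{r^{1/4}}$, and let $\ell$ be the universal constant in (5).
>
> **Step 1.** Create the copies, sites and clock.
>
> **Step 2.** Set $U_0=[K]$. For stages $k=0,1,\dots$, while $|U_k|>M/\Lambda$:
> - Put $N_k=\lceil\sqrt r+r2^k|U_k|/M\rceil$. The stage lasts clock time $\ell N_k$.
> - Each unretired site $(a,s)$ runs $2^sN_k$ trials in succession, stopping if it accepts. Each trial draws its arm uniformly from $U_k$ when it starts.
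> - A site still in a trial at the end of the stage *overruns*. It retires without accepting.
> - Each site that retires gives one credit to the last arm it tried. Let $U_{k+1}$ consist of the arms with at least $2^k$ credits from this stage.
>
> Call the final list $U$. If it is empty, set $U=\{1\}$.
>
> **Step 3.** For iterations $p=1,\dots,r$:
> - Let $I_p$ be the set of unretired sites that are not in a trial.
> - Pause all running trials and compute $\hat j_p=\mathrm{Select}(U,I_p)$.
> - Start a trial of $\hat j_p$ at every site of $I_p$. Run all trials for clock time $\ell$.
>
> Then wait for clock time $\sqrt r$, so that every trial ends.
>
> **Step 4.** Each copy adopts the arm accepted at its largest scale $s$, or keeps $\pi$ if none of its sites accepted. Return the policy $\pi'$ that follows a uniformly random copy of the current context.

> **Algorithm 2: $\mathrm{Select}(U,I)$.** If $|U|=1$, return its element. Otherwise set $V_1=U$. For passes $k=1,2,\dots$, while $|V_k|>1$:
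> - Put $D_k=M/|V_k|$. The pass lasts clock time $2/k^2$. Each site $(a,s)\in I$ divides it into $2^s$ slots of local length $2u$, where $u=2^{s/2}/k^2$.
> - Each slot is used independently with probability $k^{-4}$. A used slot draws $j$ uniformly from $V_k$ and tests it with $\kappa=36k^2$ for local time at most $u$.
> - If the test has not rejected, the slot samples $j$ during its second half. It computes (1) from that half and outputs the result clipped to $[-\sqrt{D_k},\sqrt{D_k}]$.
> - Let $\hat\phi_k(j)$ be $k^4/D_k$ times the sum of the outputs for $j$.
> - Let $V_{k+1}$ consist of the $\lceil|V_k|D_k^{-1/4}\rceil$ arms with the largest $\hat\phi_k$. Let $m_k$ be the mean of $\hat\phi_k$ over $V_{k+1}$.
>
> Return a uniformly random element of $V_{\hat k+1}$, where $\hat k$ maximizes $m_k$.

**Proposition 1.** *There is a universal $c_0\in(0,1)$ such that, under Assumption A and with $\gamma=G(\pi)/\epsilon$, Algorithm 1 has the following properties.*

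1. *Its output satisfies $\mathbb E\,G(\pi')^2\le(1-c_0)G(\pi)^2+C\epsilon^2$.*
2. *It uses at least $rM/\epsilon^2$ rounds, and at most $C(1+\gamma)rM/\epsilon^2$ in expectation.*
3. *Its expected regret is at most $C(1+\gamma)^2rM/\epsilon$.*

### 3.3 Sample complexity

The full algorithm starts from any policy $\pi_0$ and runs phases $h=0,1,\dots$:
$$\epsilon_h=(1-c_0/2)^{h/2},\qquad\pi_{h+1}=\mathrm{Improve}(\pi_h,\epsilon_h).\tag{2}$$
No phase has to succeed with high probability, because later phases contract its error. Stopping (2) at the right phase, and repeating it to raise the confidence, gives the following result.

**Theorem 2.** *Under Assumption A, for $\epsilon,\delta\in(0,1/2]$, a deterministic $\epsilon$-optimal policy can be found with probability at least $1-\delta$ using, in expectation, at most*
$$C\,\frac{\big(r(S+K)+\log(1/\delta)\big)\log(1/\delta)}{\epsilon^2}$$
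*rounds.*

For constant $\delta$ this matches the lower bound of Lee et al. (2023), which we restate in the form we need.

**Theorem 3.** *Let $2\le r\le\min\{S,K\}$ and $\epsilon,\delta\le1/10$. Any learner that is $\epsilon$-optimal with probability $1-\delta$ on all $r$-lumpable bandits needs at least $c\,r(S+K)/\epsilon^2$ expected rounds on one of them.*

## 4 Regret Minimization in Context-lumpable Bandits

For regret minimization we run (2) without stopping. This gives our main theorem.

**Theorem 4.** *Under Assumption A, algorithm (2) satisfies*
$$\mathrm{Reg}_T\le C\sqrt{r(S+K)T}$$
*for every context distribution and every $T\ge1$. For $2\le r\le\min\{S,K\}$, the minimax regret of $r$-lumpable bandits is $\Theta(\min\{T,\sqrt{r(S+K)T}\})$.*

One might expect the $\log(1/\epsilon)$ scales to cost a logarithm in regret. The negative checkpoints of the test prevent this. The cost of a bad arm peaks at the scale of its own gap and decays geometrically on both sides (Lemma 9).

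## 5 Limits of the Logarithm-free Rates

The random order of the contexts is essential to Theorem 4. Below, $\log^*$ is the iterated logarithm.

**Theorem 5.** *Let $S=K$ be large, let $r=2$, and let the contexts arrive in the order $1,\dots,S,1,\dots,S,\dots$. There is a horizon $T$ at which every learner has worst-case regret at least $c\sqrt{r(S+K)T\log^*K}$.*

Lee et al. (2023) asked whether knowledge of $r$ can be dropped from their regret algorithm. In the PAC setting, dropping it costs a logarithm.

**Theorem 6.** *Let $S=K$ be large, let $\nu$ be uniform, let the noise be standard Gaussian, and let $\epsilon\le1/20$. Suppose a learner returns an $\epsilon$-optimal policy with probability at least $3/4$ for every $A$. Then on the $1$-lumpable instance $A=0$, it uses at least $cK\log K/\epsilon^2$ expected rounds.*

## 6 Conclusions and Future Directions

We have determined the minimax regret and the constant-confidence sample complexity of context-lumpable bandits up to universal constants. Our constants are very large, so a practical algorithm with these rates would be valuable. We also leave open the exact dependence on $\delta$, and whether Theorem 4 holds without knowledge of $r$.

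## Appendix A: Auxiliary Lemmas

In Appendices A and B we fix one call of Algorithm 1. The constants $c,C$ there do not depend on $r_0$, and we freely use inequalities that hold for all sufficiently large $r$.

For a copy $a$ of context $i$ and a site $v=(a,s)$, define
$$\lambda_a=\frac{M\nu(i)}{k_i},\qquad g_a=\lambda_a\Big(\max_jA(i,j)-A(i,\pi)\Big),$$
$$x_v(j)=\frac{\lambda_a\big(A(i,j)-A(i,\pi)\big)}{\theta_s},\qquad w_v=\frac{2^s}{M}.$$
We call $x_v(j)$ the *drift* of arm $j$ and $w_v$ the *weight* of the site. Since $\sum_ag_a=M\epsilon\gamma$ and $\max_jx_v(j)=g_a/\theta_s$, a geometric sum over $s$ gives
$$\sum_{v:\ \max_jx_v(j)>1}w_v\le2\gamma.\tag{3}$$

A copy and its sites are *light* if $\lambda_a\le1$, and *heavy* otherwise. Put
$$\beta=\frac1M\sum_{a\text{ heavy}}e^{n\lambda_a/16},\qquad\mathcal E=\{\beta\le1/n\}.$$

**Lemma 7.** *We have $\Pr(\mathcal E^c)\le n^{-2}$. On $\mathcal E$ there are at most $M$ heavy sites, and the heavy copies have total arrival probability at most $1/n$.*

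*Proof.* Let $\mu_i=M\nu(i)$. If the copies of $i$ are heavy, then $\mu_i>k_i>2M\hat\nu(i)$, so $\mu_i>1$ and $\hat\nu(i)<\nu(i)/2$. By Chernoff's bound, this has probability at most $e^{-n\mu_i/8}$. In that case $k_i\le\mu_i$ and $\lambda_a\le\mu_i$. Hence
$$\mathbb E\beta\le\frac1M\sum_{i:\mu_i>1}\mu_ie^{-n\mu_i/16}\le e^{-n/16},$$
and Markov's inequality gives the first claim. The other two follow because a copy has at most $n$ sites and has arrival probability $\lambda_a/M\le e^{n\lambda_a/16}/M$. ∎

**Martingale facts.** Condition on Step 1. In local time, a site is visited at Poisson rate $\lambda_a/\theta_s^2$. Given the past, each record satisfies
$$\mathbb EY=\theta_s\big(A(i,j)-A(i,\pi)\big),\qquad\mathbb EY^2\le8\theta_s^2,\qquad\mathbb E[e^{zY}-1-zY]\le Cz^2\theta_s^2\quad(|z|\le1).$$
With $x=x_v(j)$, the process $\tilde X(u)=X(u)-ux$ is therefore a martingale. At a light site, $\tilde X(u)^2-8u$ and $\exp(z\tilde X(u)-Cz^2u)$ for $|z|\le1$ are supermartingales. Thus at a light site, for $b>0$,
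$$\Pr\big(|X(u)/u-x|\ge b\big)\le\min\Big\{\frac8{ub^2},\ 2e^{-cu\min(b,b^2)}\Big\}.\tag{4}$$

The noise need not be independent across sites, so we use the following *product rule*. The processes that we attach to tests and slots have finite variation, and jump only at their own records or random draws. No two share a record, and simultaneous draws are independent and can be revealed one at a time. By integration by parts, products of such nonnegative supermartingales are supermartingales, and such square-integrable martingales are orthogonal.

Let $\tau\in(0,\infty]$ be the local time at which a test rejects. For the analysis, a test that is cut off is continued on fictitious noise-free rewards.

**Lemma 8.** *Consider a test with drift $x$ at a light site, conditionally on the past at its start.*

- *(a) If $x\ge3$, there is a nonnegative supermartingale $R$ with $R(0)\le12/\kappa$ and $R(\tau)\ge1$ on $\{\tau<\infty\}$. In particular, $\Pr(\tau<\infty)\le12/\kappa$.*
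- *(b) For every $x$ and $u>0$, $\Pr(\kappa u<\tau<\infty)\le Ce^{-c\sqrt u}$.*
- *(c) If $x\le1$ and $u\ge1$, then $\Pr(\tau>\kappa u)\le2e^{-c(2-x)\sqrt u}$.*
- *(d) If $x<0$, then $|x|\,\mathbb E\tau\le C\kappa\min\{|x|,|x|^{-1/3}\}$.*

*Proof.* (a) Let $b_l=8^{|l|}$ for $l<0$, and $b_l=1$ for $l\ge0$. Rejection at level $l$ forces $|\tilde X(u_l)|\ge u_lb_l$. Take
$$R(u)=\sum_{l\in\mathbb Z}\frac{\tilde X(u\wedge u_l)^2+8(u_l-u)_+}{(u_lb_l)^2}.$$
Its initial value is $\frac8\kappa(\frac13+\frac{16}{15})\le\frac{12}\kappa$.

(b) Suppose the test passes level $l-1$ and rejects at level $l\ge1$. The empirical drifts at these two checkpoints differ by more than $2^{-l}$, so one of them is at least $2^{-l-1}$ away from $x$. By (4), this has probability at most $4e^{-c4^l}$. For $u\ge1$, sum over the levels with $16^l>u$. For $u<1$ the claim is trivial.

(c) Choose $l$ with $16^l\le u<16^{l+1}$. Passing level $l$ requires a deviation $b=1-x+2^{-l}$, and $\min(b,b^2)\ge(2-x)4^{-l}$. Now apply (4).

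(d) Part (c) gives $\mathbb E\tau\le C\kappa$, which settles the case $|x|<16$. Otherwise choose $m\ge1$ with $8^m\le|x|/2<8^{m+1}$. By (4), each level $-m\le l<0$ is passed with probability at most $32/(u_lx^2)$. Together with (c), this gives
$$\mathbb E\tau\le\kappa16^{-m}+\frac{512m}{x^2}+2\kappa\int_1^\infty e^{-c|x|\sqrt u}\,du\le C\kappa|x|^{-4/3}.\qquad∎$$

Let $\sigma$ be the duration of a trial if it rejects, and $0$ otherwise. By (b), we can fix a universal $\ell\ge4$ such that, at light sites and given the past,
$$\mathbb E\sigma\le\ell/4,\qquad\mathbb E\sigma^2\le C.\tag{5}$$

Call $\sum_t(A(i_t,\pi)-A(i_t,j_t))$ the *excess regret*.

**Lemma 9.** *Fix a distribution on the arms. Suppose each light site $(a,s)$ starts at most $N2^s$ tests in expectation, each with parameter $\kappa$ and a fresh arm from that distribution. Suppose each such arm is sampled for local time at most $2\tau$. Then the expected excess regret of this sampling is at most $C\kappa NM/\epsilon$.*

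*Proof.* Sampling an arm of drift $x$ incurs expected excess regret $-x/(2\theta_s)$ per unit of local time. Fix a copy and an arm whose drift at scale $0$ is $-z<0$. Its drift at scale $s$ is $-2^{-s}z$. By Lemma 8(d), its contribution before weighting by its probability is at most
$$\sum_sN2^s\,\frac{C\kappa}{2^s\epsilon}\min\{2^{-s}z,(2^{-s}z)^{-1/3}\}\le\frac{C\kappa N}\epsilon.$$
Average over arms and sum over the at most $3M$ copies. ∎

**Lemma 10.** *Write $d=d_s$. Then $0\le f_s\le1$, with $f_s\ge1/2$ on $[6,12]$ and $f_s\le4^{-d}$ on $(-\infty,3]$. The function $\psi_s$ is supported in $[-2d,2d]$ and satisfies $\|\psi_s\|_1\le6d$. At a light site with drift $x$, for every $u>0$ and given the past,*
$$\mathbb EF=f_s(x),\qquad\mathbb EF^2\le e^{Cd^4/u}.$$

*Proof.* For $|y|\le d^{-1/2}$ we have $(\sin y/y)^{2d}\ge1-dy^2/3\ge2/3$. So the normalizing constant of $\omega_s$ is at least $4/(3\sqrt d)$, and
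$$\int_b^\infty\omega_s\le\frac{3\sqrt d}{4(2d-1)}\,b^{1-2d}.$$
Since $d\ge4$, taking $b=1$ and $b=2$ gives the bounds on $f_s$.

The function $(\sin y/y)^{2d}$ is the characteristic function of a sum of $2d$ independent uniform variables on $[-1,1]$. This gives the support of $\psi_s$. Also $\int f_s=8$ implies $|\psi_s|\le3/2$, so $\|\psi_s\|_1\le6d$.

Let $\Pi_t$ be the product in (1) up to local time $t$. Then $d\Pi_t=(\iota\zeta/u)\Pi_{t-}\,dX(t)$, and each record multiplies $|\Pi|^2$ by $1+\zeta^2Y^2/u^2$. Hence $|\Pi_t|^2e^{-8\zeta^2t/u^2}$ is a supermartingale, and $\Pi_te^{-\iota\zeta xt/u}$ is a square-integrable martingale. It follows that
$$\mathbb E\Pi_u=e^{\iota\zeta x},\qquad\mathbb E|\Pi_u-e^{\iota\zeta x}|^2\le e^{32d^2/u}-1.$$
Integrating against $\psi_s$ gives the mean of $F$. Minkowski's and Bernoulli's inequalities give
$$\mathbb EF^2\le1+36d^2(e^{32d^2/u}-1)\le e^{1152d^4/u}.\qquad∎$$

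## Appendix B: Proof of Proposition 1

We state four lemmas, deduce the proposition, and then prove the lemmas. All four are conditional on an outcome of Step 1 in $\mathcal E$, except that (6) holds always.

### B.1 Main argument

The first lemma controls the length of screening and the damage from wrong acceptances. Let $Z$ be the number of sites that retire in Step 2. For a light site $v$, put $\xi_v=2-x_v(j)$ if $v$ accepts an arm $j$ with $x_v(j)\le1$ in Step 2 or 3. Otherwise put $\xi_v=0$.

**Lemma 11.** *We have*
$$\sum_kN_k\le Cr(1+Z/M).\tag{6}$$
*A light site $(a,s)$ overruns with probability at most $2^{-s}/8$. Moreover, $\mathbb EZ\le C(1+\gamma)M$ and $\mathbb E(\sum_vw_v\xi_v)^2\le1+\gamma$.*

The second lemma shows that a discarded arm has little left to offer. Let $\rho(j)$ be the total weight of the light sites that have $x_v(j)\ge3$ and are unretired after Step 2.

**Lemma 12.** *For every arm $j$, $\mathbb E[\rho(j)\mathbf 1\{j\notin U\}]\le C/r$.*

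The third lemma is the guarantee for Algorithm 2. Given $I$, let $\phi^-(j)$ be the total weight of the light sites in $I$ with $6\le x_v(j)\le12$. Let $\phi^+(j)$ be the total weight of those with $x_v(j)\ge3$.

**Lemma 13.** *Suppose $|U|=1$ or $2\le|U|\le M/\Lambda$. Then Algorithm 2 takes clock time at most $4$, and its expected excess regret at light sites is at most $CM/\epsilon$. Its output satisfies*
$$\mathbb E\phi^+(\hat j)\ge\frac15\max_{j\in U}\phi^-(j)-\frac5r-\frac{1+\gamma}{r^2}.$$

The last lemma measures progress. Let $Q$ be the total weight of the light sites that accept an arm.

**Lemma 14.** *We have $\mathbb EQ\ge c\gamma-C$.*

*Proof of Proposition 1.* **Part 1.** Work on $\mathcal E$ and put $\gamma'=G(\pi')/\epsilon$. Suppose a light copy $a$ adopts arm $j$ from its site $v=(a,s)$. Then $g_a$ decreases by $\theta_sx_v(j)\ge\theta_s(1-\xi_v)$. Moreover, $\theta_s$ is at least half the sum of $\theta_{s'}$ over the accepting sites of this copy. Heavy copies contribute at most $1/(n\epsilon)\le1$ to $\gamma'$. Since $\theta_s/(M\epsilon)=w_v$, we obtain
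$$0\le\gamma'\le\gamma+\Xi-Q/2,\qquad\text{where }\ \Xi=1+\sum_vw_v\xi_v.$$
Hence $\gamma'^2\le(\gamma+\Xi)^2-\gamma Q/2$. By Lemmas 11 and 14,
$$\mathbb E\gamma'^2\le\gamma^2+4\gamma\sqrt{1+\gamma}+4(1+\gamma)-\gamma(c\gamma-C)/2\le(1-c_0)\gamma^2+C.$$
The event $\mathcal E^c$ adds at most $n^{-2}\le\epsilon^2$ to $\mathbb E\,G(\pi')^2$.

**Part 2.** Step 1 uses $\lceil nM\rceil$ rounds. By (6), the later steps end at a bounded stopping time of the clock that is at most $Cr(1+Z/M)$. Their expected number of rounds is $4M/\epsilon^2$ times their expected duration. On $\mathcal E$, this is at most $C(1+\gamma)nM$. Since $Z\le3Mn$ always, the event $\mathcal E^c$ contributes at most $CM$.

**Part 3.** By Wald's identity, the expected regret is $G(\pi)$ times the expected number of rounds, plus the expected excess regret. The first term is at most $C\gamma(1+\gamma)rM/\epsilon$.

On $\mathcal E$, apply Lemma 9 to the trials of each stage and each iteration, and Lemma 13 to each selection. The expected excess regret at light sites is then at most
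$$C\Big(\mathbb E\sum_kN_k+r\Big)\frac M\epsilon\le C(1+\gamma)\frac{rM}\epsilon.$$
By Lemma 7 and Part 2, heavy copies receive at most $C(1+\gamma)M$ expected rounds on $\mathcal E$. The event $\mathcal E^c$ contributes at most $CM$. ∎

### B.2 Proof of Lemma 11

For $k\ge1$, the quantity $2^{k-1}|U_k|$ is at most the number of retirements in stage $k-1$. Thus $\sum_k2^k|U_k|\le M+2Z$. Every executed stage with $k\ge r^{1/4}$ has
$$r2^k|U_k|/M\ge r2^{k-r^{1/4}}\ge r.$$
There are at most $r^{1/4}+1$ earlier stages. These facts give (6), and also $\sum_k1/N_k\le Cr^{-1/4}$.

Suppose a light site $(a,s)$ overruns in stage $k$. It had local time at least $\ell N_k2^s$, and its last trial used at most $L_s\le N_k2^s$ of this. So its rejected trials lasted at least $\frac34\ell N_k2^s$ in total. There are at most $N_k2^s$ trials. By (5) and Chebyshev's inequality for martingale differences, this has conditional probability at most $C/(N_k2^s)$. Summing over stages gives $Cr^{-1/4}2^{-s}\le2^{-s}/8$.

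By Lemma 8(c), a trial with drift $x\le1$ satisfies
$$(2-x)^2\Pr(\text{accept})\le CL_s^{-5}\le r^{-2}2^{-5s}.$$
By (6), a site runs at most $Cr2^s(1+Z/M)$ trials in Steps 2 and 3. Therefore
$$\mathbb E\xi_v^2\le Cr^{-1}2^{-4s}(1+\mathbb EZ/M).\tag{7}$$

A retired site is heavy, has overrun, has $\max_jx_v(j)>1$, or has $\xi_v\ge1$. Lemma 7, the overrun bound, (3) and (7) control these four kinds:
$$\mathbb EZ/M\le1+1+2\gamma+Cr^{-1}(1+\mathbb EZ/M).$$
Rearranging gives $\mathbb EZ\le C(1+\gamma)M$. Finally, by (7) and Minkowski's inequality,
$$\Big\|\sum_vw_v\xi_v\Big\|_{L^2}\le3\sum_s2^s\,2^{-2s}\sqrt{C(1+\gamma)/r}\le\sqrt{1+\gamma}.\qquad∎$$

### B.3 Proof of Lemma 12

Condition on the start of a stage $k$ with $j\in U_k$, and put $q=1/|U_k|$. Define a process $\Phi$ that starts at $1$. Whenever a light site with $x_v(j)\ge3$ draws an arm, multiply $\Phi$ by $e^{q/2}$. If the drawn arm is $j$, also attach the running factor $(1+3R)/4$. Here $R$ is the process of Lemma 8(a), frozen when the trial ends.

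This factor starts at a value of at most $1/2$, and $e^{q/2}(1-q+q/2)\le1$. By the product rule, $\Phi$ is a supermartingale.

The factor ends at a value of at least $1$ if the trial rejects. Otherwise it is at least $1/4$, and $j$ receives a credit. A site that remains unretired has made all of its $MN_kw_v$ draws. Since $qMN_k\ge r2^k$, at the end of the stage
$$\Phi\ge\exp\big(2^kr\rho(j)/2\big)\,4^{-\mathrm{credits}(j)}.$$
An arm discarded in stage $k$ has fewer than $2^k$ credits. For $z\ge6$, Markov's inequality therefore gives
$$\Pr\big(j\text{ is discarded in stage }k,\ r\rho(j)\ge z\big)\le e^{-2^k(z/2-\ln4)}\le e^{-2^kz/4}.$$
Sum over $k$ and integrate over $z$. ∎

### B.4 Proof of Lemma 13

The case $|U|=1$ is immediate, so assume $|U|\ge2$. The duration is at most $\sum_k2/k^2<4$. Lemma 9, with $N=k^{-4}$ and $\kappa=36k^2$, bounds the excess regret by $\sum_kCk^{-2}M/\epsilon$.

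We have $D_1\ge\Lambda$, and $D_{k+1}\ge D_k^{5/4}/2\ge D_k^{9/8}$ whenever pass $k+1$ is run. Thus
$$\log_2D_k\ge r^{1/4}(9/8)^{k-1}.\tag{8}$$

Fix a pass $k$ and an arm $j\in V_k$, and condition on the start of the pass. Write $D=D_k$, $B=\sqrt D$ and $\alpha=k^4/D$.

For a slot $e$ of site $v=(a,s)$, let $\chi_e$ indicate that the slot is used for $j$. Let $J_e\le\chi_e$ indicate that, in addition, its test does not reject. Let $F_e$ be its unclipped estimate, and put $f_e=f_s(x_v(j))$. The $\chi_e$ are independent with mean $1/(\alpha M)$, so $\alpha\sum_{e\text{ of }v}\mathbb E\chi_e=w_v$. We compare $\hat\phi_k(j)$ with
$$H=\alpha\sum_{e\text{ light}}J_ef_e.$$

**Light slots.** If $x_v(j)\le1$, Lemma 8(c) shows that the test survives with probability at most $C(k^42^{-s/2})^3$. Together with (3), this gives $\alpha\sum_{e\text{ light}}\mathbb EJ_e\le Ck^{12}(1+\gamma)$. Also $d_s^4/u\le Ck^2\log^4r$, uniformly in $s$. By Lemma 10 and (8),
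$$\Sigma:=\alpha\sum_{e\text{ light}}\mathbb E[J_eF_e^2]\le Ck^{12}(1+\gamma)e^{Ck^2\log^4r}\le(1+\gamma)D^{1/16}.$$
The variables $J_e(F_e-f_e)$ are final values of orthogonal martingales, by the proof of Lemma 10 and the product rule. Clipping changes $F_e$ by at most $F_e^2/B$. Hence the expected absolute difference between the light part of $\hat\phi_k(j)$ and $H$ is at most $\sqrt{\alpha\Sigma}+\Sigma/B$.

**Heavy slots.** The absolute output of a heavy slot for $j$ is at most
$$O_e=J_e\min\Big\{B,\ 6d_s\prod_Y\big(1+2d_s|Y|/u\big)\Big\}.$$
Since $\mathbb E|Y|\le3\theta_s$, the product up to local time $t$, multiplied by $\exp(6d_s\lambda_a(1-t/u)/\theta_s)$, is a supermartingale. Including the draw of $\chi_e$, we see that $O_e$ is dominated by the final value of a nonnegative supermartingale that starts at
$$\mu_e=\frac{6d_s\,e^{6d_s\lambda_a/\theta_s}}{\alpha M}.$$
Put $\mu=\sum_{e\text{ heavy}}\mu_e$. We have $6d_s/\theta_s\le6\lceil\log_2r\rceil/\epsilon\le n/32$ and $\sum_s6d_s2^s\le e^{n/32}$. Hence $\alpha\mu\le\beta\le1/r$.

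The product rule and the inequality $2^z\le1+z$ on $[0,1]$ give
$$\mathbb E\,2^{\sum_eO_e/B}\le\prod_e(1+\mu_e/B)\le e^{\mu/B}.$$
So $\Pr(\sum_eO_e\ge2\mu+zB)\le2^{-z}$ for $z\ge0$. Integrating, we get $\mathbb E(\alpha\sum_eO_e-2/r)_+\le2\alpha B$.

**The size of $H$.** From above, $H\le\alpha\sum_{e\text{ light}}\chi_ef_e$. By Lemma 10, this sum of independent terms has mean at most
$$\phi^+(j)+3\sum_s2^s4^{-d_s}\le\phi^+(j)+1/r.$$
Its variance is at most $\alpha$ times its mean, and hence at most $\alpha(2\gamma+1)$ by (3).

From below, summing only over slots of the sites counted in $\phi^-(j)$,
$$H\ge\frac\alpha2\sum\chi_e-\frac\alpha2\sum(\chi_e-J_e).$$
The first term has mean $\phi^-(j)/2$ and variance at most $\alpha\gamma$. The subtracted term is nonnegative, and its mean is at most $\phi^-(j)/(6k^2)$ by Lemma 8(a).

By (8), the errors collected so far satisfy
$$\sqrt{\alpha\Sigma}+\Sigma/B+2\alpha B+\sqrt{\alpha(2\gamma+1)}\le\delta_k:=(1+\gamma)D_k^{-3/8}.$$
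Consequently,
$$\mathbb E\big(\hat\phi_k(j)-\phi^+(j)-3/r\big)_+\le\delta_k,\tag{9}$$
$$\mathbb E\big(\phi^-(j)/2-2/r-\hat\phi_k(j)\big)_+\le\delta_k+\frac{\phi^-(j)}{6k^2}.\tag{10}$$

**The returned arm.** Let $j^\circ$ maximize $\phi^-$ over $U$. In the last pass $k$ in which $j^\circ$ takes part, it is either eliminated or the only survivor. In both cases $m_{\hat k}\ge m_k\ge\hat\phi_k(j^\circ)$. Bounding its shortfall in that pass by the sum of its shortfalls (10) gives
$$\mathbb Em_{\hat k}\ge\Big(\frac12-\sum_k\frac1{6k^2}\Big)\phi^-(j^\circ)-\frac2r-\sum_k\delta_k\ge\frac{\phi^-(j^\circ)}5-\frac2r-\sum_k\delta_k.$$
The output is uniform on $V_{\hat k+1}$, so (9) gives
$$\mathbb E[m_{\hat k}-\phi^+(\hat j)]\le\frac3r+\sum_k\frac{|V_k|}{|V_{k+1}|}\delta_k\le\frac3r+\sum_kD_k^{1/4}\delta_k.$$
The terms $2/r$ and $3/r$ are thus paid only once, whatever the number of passes. Finally, (8) gives $2\sum_kD_k^{-1/8}\le r^{-2}$, which completes the proof. ∎

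### B.5 Proof of Lemma 14

Each light copy with $g_a\ge6\epsilon$ has exactly one site with $6\le g_a/\theta_s<12$. Call this site a *target*. Its weight is at least $g_a/(12M\epsilon)$. The other light copies contribute at most $18$ to $\gamma$, and the heavy copies at most $1$. So the total weight $\Gamma$ of the targets is at least $\gamma/12-2$.

Let $\phi_p^\pm$ be the scores defined by $I_p$. A target of context $i$ is counted in $\phi_p^-(j^\star(i))$, with $j^\star(i)\in W\cap U$, unless one of the following holds.

1. It accepts an arm at some time. Such targets have expected weight at most $\mathbb EQ$.
2. It overran. By Lemma 11, such targets have expected weight at most $\Gamma/4$.
3. It was unretired after Step 2, but $j^\star(i)\notin U$. By Lemma 12, such targets have expected weight at most $|W|C/r\le C$.
4. It is in a trial that will reject. A trial of duration $\sigma$ blocks at most $\sigma/\ell$ later iterations, and the site starts at most $r$ trials in Step 3. By (5), such targets have expected weight at most $\Gamma/4$ on average over $p$.

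Since $|W|\le r$, we conclude that
$$\sum_{p=1}^r\mathbb E\max_{j\in U}\phi_p^-(j)\ge\frac1r\sum_{p=1}^r\mathbb E\sum_{j\in W\cap U}\phi_p^-(j)\ge\frac\Gamma2-\mathbb EQ-C.$$
By Lemma 8(a), each site counted in $\phi_p^+(\hat j_p)$ accepts in that trial with probability at least $2/3$. A site accepts at most once. Lemma 13 therefore yields
$$\mathbb EQ\ge\frac23\sum_{p=1}^r\mathbb E\phi_p^+(\hat j_p)\ge\frac2{15}\Big(\frac\Gamma2-\mathbb EQ\Big)-C-\frac\gamma r.$$
Rearranging, and using $\Gamma\ge\gamma/12-2$ and $r\ge r_0$, proves the claim. ∎

## Appendix C: Proofs of Theorems 2–4

### C.1 Upper bounds

Let $\gamma_h=G(\pi_h)/\epsilon_h$, so that $\gamma_0\le1$. Proposition 1 gives
$$\mathbb E\gamma_{h+1}^2\le\frac{(1-c_0)\mathbb E\gamma_h^2+C}{1-c_0/2},$$
and hence $\sup_h\mathbb E\gamma_h^2\le C$. Phase $h$ therefore has expected length at most $CrM/\epsilon_h^2$ and expected regret at most $CrM/\epsilon_h$.

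*Proof of Theorem 2.* Stop at the first $h$ with $\epsilon_h\le c\epsilon$, where $c$ is small enough that $\mathbb E\,G(\pi_h)\le\epsilon/4$. This takes at most $CrM/\epsilon^2$ expected rounds. Draw a deterministic policy from $\pi_h$. By Markov's inequality, it is $\epsilon/2$-optimal with probability at least $1/2$.

Repeat this $m=\lceil\log_2(2/\delta)\rceil$ times. Play each resulting policy for $\lceil C\log(m/\delta)/\epsilon^2\rceil$ rounds, and return the one with the best average reward. With probability at least $1-\delta$, some candidate is $\epsilon/2$-optimal and all averages are accurate to within $\epsilon/4$. The returned policy is then $\epsilon$-optimal. ∎

*Proof of the upper bound in Theorem 4.* If $T\le rM$, then $\mathrm{Reg}_T\le T\le\sqrt{rMT}$. Otherwise let $h_T$ be the first index with $rM/\epsilon_{h_T}^2\ge T$. By Proposition 1, no later phase starts within $T$ rounds. Also $1/\epsilon_{h_T}\le2\sqrt{T/(rM)}$. The regret of each round is nonnegative, so
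$$\mathrm{Reg}_T\le\sum_{h\le h_T}\frac{CrM}{\epsilon_h}\le C\sqrt{rMT}.\qquad∎$$

### C.2 Lower bounds

The argument is standard and uses the instances of Lee et al. (2023). We include it for completeness.

Choose $(m,k)\in\{(S,r),(r,K)\}$ with $mk\ge rM/2$, and let $\nu$ be uniform on $[m]$. Each of these contexts has an independent, uniformly random special arm in $[k]$ with mean $\Delta$. Its other means are zero. Unused contexts repeat the first row, and the noise is standard Gaussian. Every such instance is $r$-lumpable.

Fix a context and the other rows. Let $P_j$ be the law of $T$ rounds when its special arm is $j$, and let $P_0$ be the law when its row is zero. Then $\sum_j\mathrm{KL}(P_0\|P_j)\le\Delta^2T/(2m)$. By Pinsker's inequality, any guess of the special arm is right with probability at most $1/k+\sqrt{\Delta^2T/(4mk)}$. So if $\Delta^2T\le mk/4$, every policy computed from at most $T$ rounds has expected gap at least $\Delta/4$.

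For Theorem 4, take $\Delta=\min\{1,\sqrt{mk/(4T)}\}$ and apply this to the learner's policy in each round.

For Theorem 3, take $\Delta=10\epsilon$ and $T=mk/(4\Delta^2)$. Suppose the learner used at most $T/100$ expected rounds on every instance. Stopping it after $\lfloor T\rfloor$ rounds would give expected gap at most $\epsilon+(\delta+0.01)\Delta<\Delta/4$, a contradiction. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Theorem 5

Give each context an independent fair bit. A uniformly random hidden arm always pays the bit of the current context, and every other arm pays a fresh fair bit. Each resulting instance is $2$-lumpable. Let $P_j$ be the law with hidden arm $j$, averaged over the context bits. Let $P_0$ be the law when all rewards are fresh fair bits.

Let $n_j(t)$ count the plays of $j$ in the first $t$ cycles. The first play of $j$ at a context leaves $dP_j/dP_0$ unchanged, and each repeat multiplies it by at most $2$. Mapping each repeat to the preceding play of $j$ at the same context shows that there are at most $n_j(t-1)$ repeats in $t$ cycles. So $dP_j/dP_0\le2^{n_j(t-1)}$ after $t$ cycles.

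Define $b_0=0$ and $b_t=t\,2^{t+2+b_{t-1}}$. Since $\sum_jn_j(t)=tK$,
$$\frac1K\sum_jP_j\big(n_j(t-1)\le b_{t-1},\ n_j(t)>b_t\big)\le2^{b_{t-1}}\frac t{b_t}=2^{-t-2}.$$
Let $p$ be the largest integer with $8b_p\le K$, and set $T=pK$. The sequence $b_t$ grows like a tower, so $p\ge c\log^*K$.

Summing the display over $t$, the hidden arm is played more than $b_p$ times with probability at most $1/4$. Its expected number of plays is thus at most $b_p+T/4\le3T/8$. The learner's expected reward is at most $T/2+3T/16$, while the optimum is $3T/4$. The regret is therefore at least
$$\frac T{16}=\frac{\sqrt p}{32}\sqrt{r(S+K)T}.\qquad∎$$

### D.2 Proof of Theorem 6

Put $\Delta=2\epsilon$, $m=\lfloor\ln K/(12\Delta^2)\rfloor$ and $T=\lfloor Km/2\rfloor$. Let $P_0$ be the law of the first $T$ rounds under $A=0$, with play continued arbitrarily if the learner stops. Let $P_1$ be the law when each context has an independent, uniformly random special arm of mean $\Delta$. All limits below are as $K\to\infty$, uniformly in $\epsilon$.

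Some context is visited more than $m$ times with probability at most $Ke^{-m/6}=o(1)$. Let $L_{ij}$ be the product of $e^{\Delta y_t-\Delta^2/2}$ over the plays of $j$ among the first $m$ visits to $i$. Put $L_i=\frac1K\sum_jL_{ij}$. If no context has more than $m$ visits, then $dP_1/dP_0=\prod_iL_i$.

Under $P_0$, each $L_{ij}$ is a martingale with $\mathbb EL_{ij}^4\le e^{6m\Delta^2}\le\sqrt K$. Doob's and Jensen's inequalities give
$$\mathbb E\max_j\sup_tL_{ij}(t)^2\le CK^{3/4}.$$
The martingale $L_i$ has at most $m$ nonzero increments. A play of $j$ contributes conditional variance $(e^{\Delta^2}-1)L_{ij}^2/K^2$. Hence
$$\sum_i\mathbb E(L_i-1)^2\le CK^{-1/4}\ln K=o(1).$$
The martingales $L_i-1$ are orthogonal, so both $\sum_i(L_i-1)$ and $\sum_i(L_i-1)^2$ tend to zero in probability. Thus $\prod_iL_i\to1$ in $P_0$-probability, and the total variation distance between $P_0$ and $P_1$ is $o(1)$.

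When no context has more than $m$ visits, the posterior probability that $j$ is special for $i$ is $L_{ij}/(KL_i)$. By the bounds above,
$$\frac1K\sum_i\max_j\frac{L_{ij}}{KL_i}\to0$$
in probability under $P_0$, and hence under $P_1$. An $\epsilon$-optimal policy must play the special arm at least half of the time. So under $P_1$, the learner stops by round $T$ and succeeds with probability $o(1)$.

Its failure probability is at most $1/4$. It therefore stops by round $T$ with probability at most $1/4+o(1)$ under $P_1$, and so also under $P_0$. For large $K$, its expected number of rounds under $A=0$ is at least $T/2\ge cK\log K/\epsilon^2$. ∎
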